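# Time-Free Rectified Flow Reverses Orientation in Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation via gradient flow (GGF) moves labeled source samples toward the target and trains on the labels they carry. One of its three velocity fields is a rectified flow with no time input. We ask where this field sends a source sample. Suppose that the domains differ in finitely many signal coordinates and share many nuisance coordinates that concentrate on a thin shell. The flow can be stopped so that it reproduces the target exactly, and we identify the resulting coupling as the nuisance dimension $D$ grows. The common mass stays in place, and the rest moves by an **orientation-reversing** map. For one-dimensional signal densities that cross once, this is the optimal coupling for concave costs, whereas the time-conditioned flow gives the optimal coupling for convex costs. A pure translation can therefore flip almost every label. We also compute the limiting map for large translations when all samples stop together. For Gaussian domains, the best common stopping time reduces the Wasserstein distance by a constant factor only beyond a sharp threshold $(2D)^{1/4}$ in the shift.

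## 1 Introduction

Gradual domain adaptation (GDA) transfers a classifier to an unlabeled target through a sequence of intermediate domains (Kumar et al., 2020). When no such sequence is observed, one can generate it by moving the source samples. The outcome then depends on which source point reaches which target point, because that pairing assigns the labels.

Zhuang et al. (2024) generate the sequence by adding a Langevin term, a classifier-based term and a *sample-based* term. The last is a rectified flow (Liu et al., 2023) between the two domains. In their objective and update rule, Eqs. (10)–(11), its velocity depends on the position alone.

Recent theory suggests that omitting time is harmless in high dimension, because the norm of a noisy sample reveals the time (Sun et al., 2025; Kadkhodaie et al., 2026; Helbling et al., 2026). That theory concerns transport from noise to data. Between two similar domains, the norm of an interpolant first falls and then rises, so it cannot distinguish time $\tau$ from time $1-\tau$.

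We determine the effect of this ambiguity on the transport. We obtain **(1)** *the limiting coupling* when samples stop individually, which reverses orientation and does not depend on the nuisance law, **(2)** *the limiting map* when all samples stop together, and **(3)** *a sharp threshold* for the flow to reduce the Wasserstein distance, which is GGF's stopping criterion. All results concern the sample-based term on its own, at the population optimum and in continuous time.

## 2 Preliminaries and Background

### 2.1 Setting and Notation

Write $x=(z,n)\in\mathbb R^k\times\mathbb R^D$, where $z$ is the signal and $n$ is the nuisance. The source and target are
$$\mu=p_0\otimes\nu,\qquad \pi=p_1\otimes\nu .$$
We identify laws with their densities. A law is *regular* if it is the law of $B+\varsigma\Gamma$, where $B$ is bounded, $\Gamma$ is an independent standard Gaussian vector, and $\varsigma>0$.

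Let $X_0\sim\mu$ and $X_1\sim\pi$ be independent, and put $X_s=(Z_s,N_s)=(1-s)X_0+sX_1$. Let $\tau$ be an independent uniform variable on $[0,1]$, and let $\rho$ be the density of $X_\tau$.

### 2.2 Time-Free Rectified Flow

The sample-based objective is $\mathbb E|v(X_\tau)-(X_1-X_0)|^2$. Its minimizer is
$$v(x)=\mathbb E[X_1-X_0\mid X_\tau=x],\qquad\text{and}\qquad \operatorname{div}(\rho v)=\mu-\pi. \tag{1}$$
Let $\Phi_t$ be the flow of $v$, and write $x_t=(z_t,n_t)=\Phi_t(X_0)$. Thus capital letters denote training interpolants, and lower-case letters denote transported samples.

**Stopping rules.** A stopping rule is a finite random time $T\ge0$, which may depend on $X_0$. It is *aligning* if $x_T\sim\pi$. It is *admissible* if it is aligning and
$$\mathbb E\int_0^T f(x_t)\,dt\le\int f\rho\qquad\text{for all measurable }f\ge0. \tag{2}$$
Condition (2) says that the samples spend no more time in any region than the training interpolants do. It implies $\mathbb ET\le1$.

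## 3 The Folded Flow

This section constructs the flow on $\mathbb R^{k+1}$ that governs the limit.

### 3.1 A Two-Valued Clock

Define
$$Q(n)=\frac{|n|^2}{\mathbb E|N_0|^2},\qquad \xi(x)=(z,Q(n)),\qquad q(s)=\tfrac12+2\left(s-\tfrac12\right)^2 .$$
For a concentrated nuisance, $Q(N_s)$ is close to $q(s)$, which reveals $|s-\frac12|$. The nuisance carries no information about the sign of $s-\frac12$, because $N_s$ and $N_{1-s}$ have the same law.

### 3.2 The Limiting Field

For real $s$, let $p_s$ be the density of $Z_s$, and let $j_s(z)=p_s(z)\,\mathbb E[Z_1-Z_0\mid Z_s=z]$. Given $q\in\mathbb R$, put $a=\min\{1,\sqrt{(q-1/2)_+/2}\}$. Averaging over the two possible times gives the *folded field*
$$V(z,q)=(V_z,V_q)=\frac{\big(\,j_{1/2-a}(z)+j_{1/2+a}(z),\;\;4a\,[\,p_{1/2+a}(z)-p_{1/2-a}(z)\,]\,\big)}{p_{1/2-a}(z)+p_{1/2+a}(z)}. \tag{3}$$
Let $\Psi_t$ be its flow.

### 3.3 The Return Map

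In the limit, both domains lie on the shell $\{q=1\}$, where
$$V_q(z,1)=2\,\frac{p_1(z)-p_0(z)}{p_1(z)+p_0(z)}. \tag{4}$$
The flow enters $\{q<1\}$ over $E_+=\{p_0>p_1\}$ and leaves it over $E_-=\{p_0<p_1\}$. For $z\in E_+$, let $\theta(z)$ be the first positive time at which $\Psi_t(z,1)$ returns to the shell. When this time is finite, define the *return map* $S$ by
$$\Psi_{\theta(z)}(z,1)=(S(z),1).$$

**Observation.** For $k=1$, these excursions are arcs on one side of a line, and they cannot cross. Neighboring arcs are therefore nested, so they return in the opposite order.

## 4 Theoretical Analysis

The analysis has two steps. We first approximate $v$ on average over the training interpolants. We then use (2) to transfer the approximation to the trajectories. All proofs are in Appendix B.

**Assumption 1.** *The laws $p_0,p_1,\nu$ are regular, and $p_0\ne p_1$. The bound and the smoothing level of $\nu$ may depend arbitrarily on $D$.*

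**Assumption 2 (Thin Shell).** *As $D\to\infty$,*
$$\varepsilon_D^2:=\mathbb E\,(Q(N_0)-1)^2+\mathbb E\left(\frac{\langle N_0,N_1\rangle}{\mathbb E|N_0|^2}\right)^2\longrightarrow0 .$$

The nuisance coordinates need not be independent of one another. For a standard Gaussian, $\varepsilon_D^2=3/D$.

**Lemma 1.** *Under Assumption 1, an admissible rule exists. If some bounded measurable function increases strictly along almost every trajectory, then every aligning rule with finite mean is admissible.*

**Proposition 1 (Reduction to the Folded Field).** *Under Assumptions 1–2, with $p_0,p_1$ fixed,*
$$\int\big|(\nabla\xi)v-V\circ\xi\big|\,\rho\longrightarrow0 .$$

**Theorem 1 (The Limiting Coupling).** *Under Assumptions 1–2, with $p_0,p_1$ fixed, the following hold.*

1. *On an open subset of $E_+$ of full measure, $S$ is a diffeomorphism onto its image and $\det\nabla S<0$. It transports $(p_0-p_1)_+$ to $(p_1-p_0)_+$.*
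2. *For every sequence of admissible rules, the law of $(z_0,z_T)$ converges weakly to*
$$\gamma=(\mathrm{id},\mathrm{id})_\#\min(p_0,p_1)+(\mathrm{id},S)_\#(p_0-p_1)_+ . \tag{5}$$

With a time input, rectified flow acts separately on $z$ and $n$, and its signal map has positive Jacobian. For $k=1$ that map is the increasing rearrangement, which is optimal for convex costs. The time-free limit solves a different transport problem.

**Corollary 1 (Concave Costs).** *In Theorem 1, let $k=1$, and let $F_s$ be the distribution function of $p_s$. Then*
$$(F_0-F_1)(S(z))=(F_0-F_1)(z).$$
*Suppose that $p_0>p_1$ to the left of some point and $p_0<p_1$ to its right. Then $S$ is the decreasing rearrangement of $(p_0-p_1)_+$ onto $(p_1-p_0)_+$, and $\gamma$ is optimal for every cost $|z-z'|^\alpha$ with $0<\alpha<1$.*

GGF stops all samples at the same time. We study this case for translations.

**Assumption 3 (Translation).** *Here $k=1$, $\nu=\mathcal N(0,I_D)$, $p_0=g(\cdot+M/2)$ and $p_1=g(\cdot-M/2)$, where $M>0$ and $g$ is a fixed, even, regular density.*

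Let $U_0,U_1\sim g$ be independent. Write $g_s$ and $G_s$ for the density and distribution function of $U_s=(1-s)U_0+sU_1$. Put
$$u=z_0+M/2\sim g,\qquad r_t=|n_t|,\qquad h=G_{1/2}^{-1}\circ G_0 .$$

**Lemma 2.** *Under Assumption 3, suppose that $g$ is Gaussian or that $M$ exceeds a constant depending only on $g$. Then $z_t/r_t$ increases strictly whenever $r_0>0$. Hence every aligning rule with finite mean is admissible.*

**Theorem 2 (A Common Stopping Time).** *Under Assumption 3, let $M\to\infty$ and $M^2/D\to0$. Let $t=1+\lambda/M$ with $\lambda$ bounded. Then*
$$z_t-\frac M2=\lambda+2h(u)-u+o_P(1),\qquad M\Big(\frac{r_t}{r_0}-1\Big)=\lambda+2h(u)+o_P(1). \tag{6}$$

The term $-u$ is the reflection. The term $\lambda+2h(u)$ appears because the samples return to the shell at different times. It also perturbs their norms, which produces the following threshold.

**Theorem 3 (Sharp Threshold).** *Under Assumption 3, let $g=\mathcal N(0,1)$. Let $M,D\to\infty$ with $M^2/\sqrt D\to c\in[0,\infty]$. Then*
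$$\inf_{t\ge0}\frac{W_2\big((\Phi_t)_\#\mu,\pi\big)}{W_2(\mu,\pi)}\longrightarrow\min\Big\{1,\frac{\sqrt2}{c}\Big\}. \tag{7}$$

**Remark.** Earlier analyses justify dropping time by showing that it can be estimated, or that dropping it adds little to the training loss. Both properties hold in Theorem 2. The estimator $Z_\tau/M+\frac12$, clipped to $[0,1]$, recovers $\tau$ with mean squared error $O(M^{-2})$. Use it in the time-conditioned nuisance velocity of Appendix A.2, and take $M$ as the signal velocity. The added loss is then $O(1+D/M^2)$, while the time-conditioned loss is at least $D$. These two properties therefore do not ensure that the two flows induce similar couplings.

## 5 Examples

We evaluate the theorems in closed form under Assumption 3. The source label is $\operatorname{sign}(z+M/2)$ and the target label is $\operatorname{sign}(z-M/2)$. The time-conditioned flow is the translation by $M$, so it preserves every label.

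### 5.1 Main Results

**Exact alignment doubles the error.** Fix $M$, and suppose that $p_0>p_1$ on $z<0$. This holds for Gaussian $g$. For $M>2$ it also holds for the two-cluster density
$$g=\tfrac12\mathcal N(-1,\varsigma^2)+\tfrac12\mathcal N(1,\varsigma^2).$$
Since $F_0-F_1$ is even, Corollary 1 gives $S(z)=-z$. Every sample that moves therefore has the wrong label. A sample that stays has the right label exactly when $|z|>M/2$, and such samples have total mass $2G_0(-M)$. For all admissible rules,
$$\mathbb P(\text{the carried label is wrong})\longrightarrow 2G_0(M)-1 .$$
This is twice the target error $G_0(M)-\frac12$ of the unadapted source classifier. For unit Gaussians with $M=3$, it is $99.7\%$. By Lemma 2, no aligning rule with finite mean avoids this limit.

**A common stopping time scrambles the clusters.** Take the two-cluster density and $\lambda=0$ in Theorem 2, and then let $\varsigma\to0$. The law $g_{1/2}$ tends to $\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$, so the limits are as follows.

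| Source quantile $G_0(u)$ | $(0,\frac14)$ | $(\frac14,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,1)$ |
|---|---|---|---|---|
| Carried label | $-1$ | $-1$ | $+1$ | $+1$ |
| Target cluster $2h(u)-u$ | $-1$ | $+1$ | $-1$ | $+1$ |

The signal has the correct target law, but the cluster reached is independent of the label.

### 5.2 Ablation Study

**Removing the nuisance.** If $k=1$ and $D=0$, every map $\Phi_t$ is increasing. The reordering in the table is thus caused by coordinates that carry no label information and do not change between the domains.

**Preserving the variance.** Replace the linear interpolant by $X_0\cos\varphi+X_1\sin\varphi$, with $\varphi$ uniform over a quarter turn. A standard Gaussian nuisance and its derivative are then independent, and their joint law does not depend on $\varphi$. The optimal time-free field leaves $n$ fixed and acts on $z$ as it does for $D=0$. This removes the reordering at every common stopping time.

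## 6 Related Work

**Gradual Domain Adaptation.** Kumar et al. (2020) and H. Wang et al. (2022) bound the error of self-training along given domains. Zhuang et al. (2024), Chen et al. (2026) and Huang et al. (2026) develop flow-based methods. We compute the coupling induced by one such flow.

**Flows without Time Conditioning.** Sun et al. (2025) and Kadkhodaie et al. (2026) study generation when the noise level must be inferred. Two further works are closest to ours.

- *Time identification.* Helbling et al. (2026) use the radial clock of Section 3.1 and note that it has two branches. Their guarantees hold on intervals where the clock is invertible. We treat the whole trajectory, including the turning point.
- *Exact transport.* Lee et al. (2026) derive the divergence identity in (1) and prove exact transport to targets on manifolds of codimension at least two. We treat full-dimensional targets and identify the limiting coupling.

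The time-reversal symmetry of rectified flow between equal laws appears in Y. Wang et al. (2026). Shlenskii et al. (2026) construct an example of local orientation reversal for a field-matching model. Theorem 1 shows reversal for every pair of distinct regular signal laws.

**Optimal Transport and Stopping.** Lemma 1 adapts classical ideas of Rost (1971) and Dacorogna & Moser (1990), and we claim no novelty for it. The structure of optimal plans for concave costs is due to Gangbo & McCann (1996) and McCann (1999). Juillet (2020) studies couplings along level sets of $F_0-F_1$. Our contribution is to show that time-free flow matching produces couplings of this kind.

## 7 Conclusion

Between domains that share a high-dimensional nuisance, time-free rectified flow can match the target exactly while reversing the orientation of the signal. We identified this coupling, the map at a common stopping time, and the Gaussian threshold for reducing the Wasserstein distance. We have not analyzed finite networks or the interaction with the other two terms of GGF, so these results do not contradict its reported accuracies.

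## A Mathematical Background

### A.1 Regular Interpolants

The interpolant of two independent regular vectors has the law of $B_s+\varsigma_s\Gamma$, where $B_s=(1-s)B_0+sB_1$ and $\varsigma_s^2=(1-s)^2\varsigma_0^2+s^2\varsigma_1^2>0$. Its density is positive, smooth in $(s,y)$, and real analytic in the position $y$. By Gaussian regression, its conditional velocity is
$$\frac{\dot\varsigma_s}{\varsigma_s}\,y+e_s(y),\qquad e_s(y)=\mathbb E\Big[\dot B_s-\frac{\dot\varsigma_s}{\varsigma_s}B_s\;\Big|\;B_s+\varsigma_s\Gamma=y\Big]. \tag{8}$$
The conditional law of $(B_0,B_1)$ has weight proportional to $\exp\big((\langle y,B_s\rangle-|B_s|^2/2)/\varsigma_s^2\big)$. Differentiating this weight shows that, for $s$ in a compact set,
$$|e_s|+|\nabla e_s|\le C,\qquad|\partial_se_s(y)|\le C(1+|y|). \tag{9}$$

Apply this to the signal and nuisance blocks. The field $v$ is an average of their conditional velocities, so it is smooth with linear growth. Thus $\Phi_t$ is a diffeomorphism for every real $t$. The divergence identity in (1) follows by integrating $\frac d{ds}\mathbb Ef(X_s)$ over $[0,1]$.

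The expression in (3) is smooth and even in $a$, and hence locally Lipschitz in $a^2$. So $V$ is locally Lipschitz, satisfies $|V|\le C(1+|z|)$, and is smooth for $\frac12<q<\frac52$. Since $V_q=0$ for $q\le\frac12$, uniqueness prevents a trajectory from the shell from reaching $q=\frac12$.

Expanding $|N_s|^2$ gives, uniformly for $s\in[0,1]$,
$$\|Q(N_s)-q(s)\|_{L^2}+\big\|\tfrac d{ds}Q(N_s)-q'(s)\big\|_{L^2}\le C\varepsilon_D. \tag{10}$$

Finally, suppose that $f(X_\tau)=\mathbb E[\Xi\mid X_\tau]$ and that $T$ is admissible. Jensen's inequality and (2) give the *transfer inequality*
$$\mathbb E\int_0^T|f(x_t)|^p\,dt\le\mathbb E|\Xi|^p\qquad(p\ge1). \tag{11}$$

### A.2 The Translation Model

Under Assumption 3, $Z_s=U_s+(s-\frac12)M$. Put $b(s)=(2s-1)/q(s)$, which lies in $[-1,1]$ for $s\in[0,1]$. By (8), the conditional velocity of $N_s$ is $b(s)n$, and that of $U_s$ is $w_s(y)=b(s)y+e_s(y)$. Here $e=0$ if $g$ is Gaussian.

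Using $1-(s-\frac12)b(s)=1/(2q(s))$, we obtain $v=(v_z,\beta n)$, where $\beta=\mathbb E[b(\tau)\mid X_\tau=x]$ and
$$v_z=M+\mathbb E[w_\tau(U_\tau)\mid X_\tau=x]=\beta z+\mathbb E\Big[\frac M{2q(\tau)}+e_\tau(U_\tau)\;\Big|\;X_\tau=x\Big]. \tag{12}$$
The posterior density of $\tau$ is proportional to
$$g_s\big(z-(s-\tfrac12)M\big)\,\ell(s),\qquad\ell(s)=q(s)^{-D/2}e^{-DQ(n)/(2q(s))}. \tag{13}$$

Let $\sigma(z,n)=(-z,n)$. The pairs $(\sigma X_1,\sigma X_0)$ and $(X_0,X_1)$ have the same law, so $v\circ\sigma=-\sigma v$. Therefore
$$z_{t_*}=0\quad\Longrightarrow\quad x_t=\sigma x_{2t_*-t}\quad\text{for all real }t. \tag{14}$$

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

*Existence.* Stop the trajectory at rate $\kappa=\pi/\rho$, and let $J_t=\det\nabla\Phi_t$. By (1),
$$\frac d{dt}\Big[\rho(\Phi_tx)J_t(x)e^{\int_0^t\kappa(\Phi_sx)ds}\Big]=\mu(\Phi_tx)J_t(x)e^{\int_0^t\kappa(\Phi_sx)ds}.$$
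Integrate over $[-L,0]$, drop the nonnegative boundary term at $-L$, and let $L\to\infty$. This gives
$$\rho(x)\ge m(x):=\int_0^\infty\mu(\Phi_{-t}x)J_{-t}(x)e^{-\int_{-t}^0\kappa(\Phi_sx)ds}\,dt .$$
The function $m$ is the expected occupation density of the stopped trajectory. Thus (2) holds, and $T$ is almost surely finite. The density of $x_T$ is $\kappa m\le\pi$. Both sides integrate to one, so they are equal.

*Other rules.* Let $T$ be aligning with finite mean. Its expected occupation measure $m_T$ is finite and absolutely continuous. For $f\in C_c^1$,
$$\int v\cdot\nabla f\,dm_T=\int f\,(\pi-\mu)=\int(v\cdot\nabla f)\,\rho .$$
Applying this to $f\circ\Phi_s$ shows that $m_T-\rho$ is invariant under the flow. So is its total variation measure. If $\mathcal L$ is the bounded increasing function in the hypothesis, then
$$\int(\mathcal L\circ\Phi_1-\mathcal L)\,d|m_T-\rho|=0.$$
The integrand is positive almost everywhere, so $m_T=\rho$.

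*Lemma 2.* By (12),
$$r_t\,\frac d{dt}\frac{z_t}{r_t}=v_z-\beta z\ge\frac M2-\sup|e|>0.$$
Apply Lemma 1 with $\mathcal L=\arctan(z/|n|)$. ∎

### B.2 Proof of Proposition 1

Let $A=|\tau-\frac12|$. Given $\tau$, the signal and nuisance are independent. The nuisance has the same law at the two times $\frac12\pm A$. Hence
$$\mathbb P\big(\tau=\tfrac12\pm A\mid A,X_\tau\big)=\frac{p_{1/2\pm A}(Z_\tau)}{p_{1/2-A}(Z_\tau)+p_{1/2+A}(Z_\tau)} .$$
This gives the exact identity
$$\mathbb E\big[(Z_1-Z_0,\;q'(\tau))\mid A,X_\tau\big]=V(Z_\tau,q(\tau)).$$
By the chain rule, $((\nabla\xi)v)(X_\tau)$ is the conditional expectation of $(Z_1-Z_0,\frac d{d\tau}Q(N_\tau))$ given $X_\tau$. Therefore
$$\int|(\nabla\xi)v-V\circ\xi|\,\rho\le\mathbb E\big|\tfrac d{d\tau}Q(N_\tau)-q'(\tau)\big|+\mathbb E\big|V(Z_\tau,q(\tau))-V(Z_\tau,Q(N_\tau))\big| .$$
The first term tends to zero by (10). The second integrand tends to zero in probability, by (10) and the continuity of $V$. It is dominated by $C(1+|Z_\tau|)$, whose law does not depend on $D$. ∎

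### B.3 Proof of Theorem 1

**Step 1: Geometry of the return map.** The set $E_0=\{p_0=p_1\}$ is null, because $p_0-p_1$ is analytic and nonzero. Put $R(z,t)=\Psi_t(z,1)$. For $z\in E_+$ and finite $t\in[0,\theta(z)]$, Liouville's formula gives
$$\det\nabla R(z,t)=V_q(z,1)\exp\int_0^t\operatorname{div}V(R(z,s))\,ds<0. \tag{15}$$
So $R$ is a local diffeomorphism at these points.

The set $R(E_0\times\mathbb R)$ is null, since $R$ is locally Lipschitz. If $\theta(z)<\infty$ and $S(z)\in E_0$, then $R$ maps all of $\{z\}\times(0,\theta(z))$ into this set. By (15) and Fubini's theorem, such points $z$ form a null set.

Let $O=\{z\in E_+:\theta(z)<\infty,\ S(z)\in E_-\}$. By (4), an excursion from $O$ is transverse to the shell at both ends. The implicit function theorem shows that $O$ is open and that $\theta$ and $S$ are smooth on it. Backward uniqueness shows that $S$ is injective. Differentiating $R(z,\theta(z))=(S(z),1)$ and performing column operations gives
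$$\det\nabla R(z,\theta(z))=V_q(S(z),1)\,\det\nabla S(z).$$
Here $V_q(S(z),1)>0$, so (15) yields $\det\nabla S<0$ on $O$.

**Step 2: Convergence of trajectories.** By (2) and Proposition 1,
$$\mathbb E\int_0^T\Big|\frac d{dt}\xi(x_t)-V(\xi(x_t))\Big|\,dt\to0 .$$
Also $Q(n_0)\to1$ in probability, and $(z_0,T)$ is tight because $\mathbb ET\le1$. Apply Grönwall's inequality on $\{|z_0|\le L,\ T\le L\}$, up to the first time the error reaches one. Then let $L\to\infty$. We obtain
$$\sup_{t\le T}|\xi(x_t)-\Psi_t(z_0,1)|\to0\quad\text{in probability}. \tag{16}$$

Let $(\bar z,\bar T)$ be any subsequential weak limit of $(z_0,T)$. Since $x_T\sim\pi$, (16) implies
$$\Psi_{\bar T}(\bar z,1)\sim p_1\otimes\delta_1. \tag{17}$$
Moreover, (2) and (10) give $\mathbb E\int_0^T(Q(n_t)-1)_+\,dt\to0$. By (16) and continuity, the path $\Psi_t(\bar z,1)$ almost surely stays in $\{q\le1\}$ for $t\le\bar T$.

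**Step 3: Identification of the limit.** The limiting path ends on the shell and never passes above it. If $\bar z\in E_-$, (4) forces $\bar T=0$. If $\bar z\in E_+$, Step 1 leaves two possibilities almost surely. Either $\bar T=0$, or $\bar z\in O$ and $\bar T=\theta(\bar z)$.

A path can therefore end over $E_+$ only by not moving. By (17),
$$\mathbb P(\bar T=0\mid\bar z=z)=p_1(z)/p_0(z)<1\quad\text{for almost every }z\in E_+ .$$
Thus $O$ has full measure in $E_+$, and the limiting coupling is (5). Its second marginal is $p_1$, which gives $S_\#(p_0-p_1)_+=(p_1-p_0)_+$. Every subsequential limit yields the same coupling, so the whole sequence converges. ∎

### B.4 Proof of Corollary 1

Put $\psi(z,a)=F_{1/2-a}(z)-F_{1/2+a}(z)$, and abbreviate the two times by $-$ and $+$. Since $\partial_sF_s=-j_s$, we have $\partial_z\psi=p_--p_+$ and $\partial_a\psi=j_-+j_+$. Along an excursion, (3) reads
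$$\dot z=\frac{j_-+j_+}{p_-+p_+},\qquad\dot a=\frac{p_+-p_-}{p_-+p_+}.$$
Hence $\psi$ is conserved. On the shell it equals $F_0-F_1$.

With a single crossing, $F_0-F_1$ increases strictly and then decreases strictly. This determines $S$ as the decreasing rearrangement.

For a strictly concave increasing cost of distance that vanishes at zero, an optimal plan of finite cost leaves the common mass in place (Gangbo & McCann, 1996). All remaining pairs have $z<z'$, where $\partial_z\partial_{z'}(z'-z)^\alpha>0$. Exchanging the destinations of two increasingly ordered pairs thus lowers the cost. So the optimal plan for the remaining mass is the decreasing one. ∎

### B.5 Proof of Theorem 2

We locate the time $t_*$ at which the trajectory first meets $\{z=0\}$, and then apply (14). Let $T$ be any admissible rule; it is used only to obtain estimates. "With high probability" means with probability tending to one.

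**Step 1: A first bound on $t_*$.** Put $u_t=z_t-(t-\frac12)M$, so that $u_0=u$ and $\dot u_t=v_z(x_t)-M$. By (11),
$$\mathbb E\int_0^T|\dot u_t|^p\,dt\le\mathbb E|U_1-U_0|^p\qquad(p\ge1). \tag{18}$$
Hence $\sup_{t\le T}|u_t|=O_P(1)$. With high probability $z_0<0<z_T$. On this event $t_*\le T$, and
$$M(\tfrac12-t_*)=u_{t_*}=O_P(1). \tag{19}$$

Fix $\delta\in(0,\frac18)$. Put $t_\delta=\frac12-3\delta$ and $H=\{z\le-2\delta M\}$. With high probability, $0<t_*-t_\delta<4\delta$ and $x_t\in H$ for all $t\in[0,t_\delta]$.

**Step 2: Tracking the first branch of the clock.** Choose a smooth compactly supported $\chi$ such that $\chi(q(s))=s$ on $[0,\frac12-\delta]$. Put $\hat\tau(x)=\chi(Q(n))$.

The event $\{X_\tau\in H,\ \tau>\frac12-\delta\}$ forces $U_\tau\le-\delta M$, so its probability is exponentially small in $M^2$. On $\{\tau\le\frac12-\delta\}$ we use (10), with $\varepsilon_D=\sqrt{3/D}=o(1/M)$. Together these give
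$$\big\|\mathbf 1_H(X_\tau)\,(\hat\tau(X_\tau)-\tau)\big\|_{L^2}+\big\|\mathbf 1_H(X_\tau)\,\big(\tfrac d{d\tau}\hat\tau(X_\tau)-1\big)\big\|_{L^1}=o(1/M). \tag{20}$$
Apply (11) to $\mathbf 1_H\,(v\cdot\nabla\hat\tau-1)$. Since $\hat\tau(x_0)=o_P(1/M)$, we obtain
$$\sup_{t\le t_\delta}|\hat\tau(x_t)-t|=o_P(1/M). \tag{21}$$

Define $W(x)=w_{\hat\tau(x)}\big(z-(\hat\tau(x)-\frac12)M\big)$. For $s\in[0,1]$ and $y=z-(s-\frac12)M$, (9) gives
$$|W(x)-w_s(y)|\le C(1+M+|y|)\,|\hat\tau(x)-s|. \tag{22}$$
Equations (12), (20) and (22) imply $\int_H|v_z-M-W|\,\rho\to0$. Combining this with (2), (21) and (22) yields
$$\int_0^{t_\delta}|\dot u_t-w_t(u_t)|\,dt=o_P(1).$$

The equation $\dot y=w_t(y)$ conserves $G_t(y)$, and $w_t$ is uniformly Lipschitz. By Grönwall's inequality,
$$u_{t_\delta}=G_{t_\delta}^{-1}(G_0(u))+o_P(1).$$
With high probability, $|u_{t_*}-u_{t_\delta}|^2\le4\delta\int_0^T\dot u_t^2\,dt$. Use (18) and (19), and let $\delta\to0$ after the limit in $D$ and $M$. This gives
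$$M(\tfrac12-t_*)=h(u)+o_P(1). \tag{23}$$

**Step 3: The field near the source.** Fix $L\ge1$, and let
$$K_L=\{|z+M/2|\le L,\ |Q(n)-1|\le L/M\}.$$
Consider (13) for $x\in K_L$. The function $\ell$ is symmetric about $\frac12$. It is nonincreasing on $[L/M,\frac12]$, because $q(s)\le1-s\le Q(n)$ there. Hence
$$\int_0^1\ell\le CM\int_0^{2L/M}\ell .$$
For $s\le2L/M$, the other factor in (13) is bounded below by a positive constant depending on $L$. For $s\ge M^{-1/2}$, it is exponentially small in $M$. So the posterior of $\tau$ concentrates at zero, uniformly on $K_L$.

It follows that $\beta\to-1$ uniformly on $K_L$. Also $v_z/M\to1$ uniformly there, because
$$|v_z-M|\le C\big(1+L+M\,\mathbb E[\tau\mid X_\tau=x]\big).$$

Fix $A\ge1$, and suppose that $|u|\le A$ and $M|Q(n_0)-1|\le1$. For large $M$, these velocity bounds keep $x_s$ in $K_{3A+2}$ for all $|s|\le A/M$. Consequently, for any random $s=O_P(1/M)$,
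$$z_s=u-\frac M2+Ms+o_P(1),\qquad M\Big(\frac{r_s}{r_0}-1\Big)=-Ms+o_P(1). \tag{24}$$

**Step 4: Reflection.** Take $s=2t_*-t$. By (23), $Ms=-\lambda-2h(u)+o_P(1)$. By (14), $z_t=-z_s$ and $r_t=r_s$. Substituting into (24) gives (6). ∎

### B.6 Proof of Theorem 3

Here $W_2(\mu,\pi)=M$, $h(u)=u/\sqrt2$ and $e=0$. Pairing $s$ with $1-s$ in (13) shows that $\beta$ has the sign of $z$. Thus (12) gives
$$M/2\le v_z\le M+|z|,\qquad|v(x)|\le M+|x|. \tag{25}$$
Every trajectory crosses $\{z=0\}$ at a unique real time $t_*$, and $|t_*|\le1+2|u|/M$. The radius $r_t$ decreases before $t_*$ and increases afterward.

**Upper bound.** Time zero gives distance $M$. For time one, put $s=2t_*-1$. Since $\sigma x_0\sim\pi$, (14) and (25) give
$$W_2\big((\Phi_1)_\#\mu,\pi\big)\le\|x_1-\sigma x_0\|_{L^2},\qquad|x_1-\sigma x_0|=|x_s-x_0|\le(M+|x_0|)\,|s|\,e^{|s|}.$$

Let $T$ be admissible. On the event $\{|u|<M/2,\ z_T>0\}$, we have $0<t_*\le\min(2,T)$ and $Ms=-2u_{t_*}$. By Hölder's inequality and (18), all moments of $Ms$ on this event are bounded. The complement has probability at most $3e^{-M^2/8}$, and $|s|\le3+4|u|/M$ always holds. Hence $Ms$ and $e^{|s|}$ are bounded in every $L^p$ with $p<\infty$, and
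$$\|x_1-\sigma x_0\|_{L^4}\le C\big(1+\sqrt D/M\big). \tag{26}$$
This proves (7) when $c=\infty$.

Assume from now on that $c<\infty$, so that $M^2/D\to0$. Theorem 2 gives
$$\frac M{\sqrt D}\,|x_1-\sigma x_0|=\sqrt2\,|u|+o_P(1).$$
By (26), the convergence also holds in $L^2$. The distance at time one is therefore at most $(1+o(1))\sqrt{2D}/M$.

**Lower bound.** Take any sequence of times $t\ge0$, and write $d_t=W_2((\Phi_t)_\#\mu,\pi)$. Under $\pi$ we have $\mathbb E(|n|-\sqrt D)^2\le2$. Comparing signal means and nuisance radii gives
$$d_t\ge\frac M2-\mathbb Ez_t,\qquad d_t\ge\|r_t-\sqrt D\|_{L^2}-\sqrt2. \tag{27}$$

Pass to a subsequence along which $Mt$ and $M(t-1)$ converge in the extended reals. If $Mt$ has a finite limit, (25) gives $\mathbb Ez_t=-M/2+O(1)$. In that case $d_t\ge M-O(1)$.

Otherwise $Mt\to\infty$. Put $\Lambda=\liminf M\|r_t-\sqrt D\|_{L^2}/\sqrt D$, and note that $M(r_0/\sqrt D-1)=o_P(1)$. We apply Fatou's lemma in three cases.

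- If $M(t-1)\to\lambda\in\mathbb R$, then (6) gives $\Lambda\ge\|\lambda+\sqrt2u\|_{L^2}\ge\sqrt2$.
- If $M(t-1)\to+\infty$, fix $A>0$. With high probability, $r_t\ge r_{1+A/M}$. So (6) gives $\Lambda\ge\|(A+\sqrt2u)_+\|_{L^2}$. Letting $A\to\infty$ shows that $\Lambda=\infty$.
- If $M(t-1)\to-\infty$, fix $A>0$. Eventually $r_t\le\max(r_{A/M},r_{1-A/M})$. So (24) and (6) give $\Lambda\ge\|(A-\sqrt2|u|)_+\|_{L^2}$. Again $\Lambda=\infty$.

Since $\sqrt D/M\to\infty$, (27) yields $d_t\ge(1-o(1))\sqrt{2D}/M$ in all three cases. Every sequence of times therefore satisfies
$$d_t\ge(1-o(1))\min\{M,\sqrt{2D}/M\},$$
which matches the upper bound. ∎
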